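# Warm-started bilevel gradient methods and the number of inner steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-step multi-step bilevel gradient method alternates $k$ warm-started gradient steps on the lower level with one step on the upper level. Bolte, Lê, Pauwels and Vaiter showed that, for semi-algebraic data satisfying their Morse qualification condition, some finite $k$ keeps all late iterates near critical points when the outer step is small. We study how large this $k$ must be, and when it exists.

Take the lower level $\frac12\|y-x\|^2$, for which each inner step contracts by a factor $\rho$. Take polynomial upper levels of degree $d\ge4$ in $n$ outer variables, with iterates and derivatives suitably bounded. For a fixed small accuracy, the worst-case $k$ grows linearly in $n$. Its slope, multiplied by $\log(1/\rho)$, lies between $\log\max\{\sqrt2,\,d/(22\log d)\}$ and $\log(2d)$.

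Without semi-algebraicity, the qualitative convergence statement survives for a $C^n$ upper level and a $C^{n+1}$ lower level ($n\ge2$). For $n\ge3$ and $2\le r<n$, a single $C^r$ upper level defeats every $k$.

## 1 Introduction

A common way to attack the bilevel program

$$\min_{x\in\mathbb R^n,\ y\in\mathbb R^m} f(x,y)\qquad\text{s.t.}\qquad y\in\operatorname{argmin} g(x,\cdot)\tag{BL}$$

is to run $k$ gradient steps on $g(x,\cdot)$ from the previous value of $y$, differentiate through them, and update $x$. Bolte, Lê, Pauwels and Vaiter [1] call this the single-step multi-step bilevel gradient method (SMBG).

Under their Morse qualification condition, the iterates follow a branch $y(x)$ of lower-level local minimizers with high probability. For semi-algebraic data, large $k$ and small outer steps, all late iterates are then close to critical points of $\varphi(x)=f(x,y(x))$ [1, Theorem 4.2]. That theorem does not quantify $k$, and the removal of semi-algebraicity is left open in [1, Remark 4.3].

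The gradient error decays geometrically in $k$. One may therefore expect that $k$ need not grow with the dimension, and that semi-algebraicity only affects rates. Both expectations fail, already for $g(x,y)=\frac12\|y-x\|^2$.

### 1.1 Two limits of the convergence theorem

**Dimension and degree.** With a warm start, the gradient error is a small vector field which need not be a gradient. We build polynomials whose valleys act as a train of gears. The error turns the fastest wheel, and the reduction ratio lets it drive the slowest wheel against a load of constant size. The load snaps at each revolution, so the gradient of $\varphi$ returns to a constant size infinitely often.

For quartic $f$, this happens as long as the error $\rho^k$ exceeds a constant times $2^{-n/2}$ (Theorem 3.1). Conversely, for degree $d$ and bounded iterates, an error somewhat below $(2d)^{-n}$ is harmless (Theorem 3.2). The two resulting slopes for $k$ are asymptotically equal as $d\to\infty$. On the same examples, a cold start needs only $O(\log n)$ inner steps.

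**Smoothness.** Semi-algebraicity can be replaced by $f\in C^n$ and $g\in C^{n+1}$ ($n\ge2$), at the cost of the Hölder rate in [1]. The exponent for $f$ cannot be lowered. Given $n\ge3$, $2\le r<n$ and the inner step size, we construct one $f\in C^r$ and one ball of initializations on which convergence fails for every $k$ (Theorem 4.1).

All these statements concern the last iterate, in the regime of [1] where the outer step tends to zero after $k$ is fixed. They are not lower bounds for the best iterate.

### 1.2 Related work

For strongly convex lower levels, Ji, Liu, Liang and Ying [2] bound the averaged squared gradient using logarithmically many inner steps. They also show that a bounded number of inner steps leaves a nonvanishing error. Their bounds have no explicit dependence on the dimension. Arbel and Mairal [3] study the limits of unrolled methods, assuming convergence, and propose a correction of the bias.

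Last-iterate bounds for biased gradient methods are due to Tadić and Doucet [4], for analytic and sufficiently smooth objectives, and to Bolte, Le, Moulines and Pauwels [5], for semi-algebraic ones. Their constants depend on the objective, and are not bounded in terms of dimension and degree. Our positive results follow the scheme of [4], which rests on Yomdin's quantitative Sard theorem [6]. For polynomials we use the talweg idea of D'Acunto and Kurdyka [7]. The main contribution of this paper is the two constructions.

Exponentially long polynomial valleys are known from Nesterov's Chebyshev–Rosenbrock function [8] and from [7], where they make exact descent slow. Here they amplify a bias.

Whitney [9] found a function that is not constant on an arc of critical points. Hurley [10] showed that gradient flows of low regularity can have noncritical chain recurrent points. This produces cycles when the errors are chosen freely, whereas the error of SMBG is essentially $\rho^k$ times one fixed field. We steer it along grid paths, a device reminiscent of [11].

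## 2 Presentation of the problem and the algorithm

### 2.1 Assumptions and known facts

Let $\mathcal A^k(x,y)$ be the result of $k$ gradient steps of size $\alpha_g$ on $g(x,\cdot)$ started at $y$. Set $\varphi^k(x,y)=f(x,\mathcal A^k(x,y))$. The algorithm is

$$y_{\ell+1}=\mathcal A^k(x_\ell,y_\ell),\qquad x_{\ell+1}=x_\ell-\alpha_f\nabla_x\varphi^k(x_\ell,y_\ell).\tag{SMBG}$$

The following are the hypotheses of [1, Theorem 4.2] on the data, with semi-algebraicity removed.

**Assumption A.**

1. $f$ is $C^2$, and $f-\lambda\|x\|^2$ is bounded below for some $\lambda>0$.
2. $g$ is $C^3$. Each $g(x,\cdot)$ is coercive with $L_g$-Lipschitz gradient, and $0<\alpha_gL_g<1$.
3. (Morse qualification condition.) The critical points of each $g(x,\cdot)$ are nondegenerate, and they are bounded locally uniformly in $x$.

We use three facts from [1], none of which needs semi-algebraicity.

- **(F1)** The lower-level local minimizers form the disjoint graphs of finitely many maps $y^{(i)}:\mathbb R^n\to\mathbb R^m$, which are $C^{j-1}$ if $g$ is $C^j$. This follows from [1, Lemma 3.7], since each critical set is compact and discrete. We set $\varphi_i(x)=f(x,y^{(i)}(x))$.
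- **(F2)** For compact $\Omega\subset\mathbb R^n$ there are $r_0,C>0$ and $\bar\rho<1$ with the following property. If $x\in\Omega$ and $\|y-y^{(i)}(x)\|\le r_0$, then
$$\|\mathcal A^k(x,y)-y^{(i)}(x)\|\le\bar\rho^kr_0,\qquad\|\nabla_x\varphi^k(x,y)-\nabla\varphi_i(x)\|\le C\bar\rho^k.$$
This is [1, Lemma 3.11] together with compactness.
- **(F3)** On a compact set of pairs $(x,y)$, outside a subset of arbitrarily small measure, the distance from $\mathcal A^k(x,y)$ to the local minimizers of $g(x,\cdot)$ tends to zero uniformly [1, Proposition 3.12].

### 2.2 The model lower level

All our examples use

$$g^\circ(x,y)=\tfrac12\|y-x\|^2,\qquad m=n,\qquad \rho=1-\alpha_g\in(0,1),\qquad\varepsilon=\rho^k,\quad k\ge1.$$

Here $\mathcal A^k(x,y)=x+\varepsilon(y-x)$. Put

$$F(x,u)=f(x,x+u),\qquad\varphi=F(\cdot,0),\qquad b=\nabla_uF(\cdot,0).$$

With $u_\ell=y_\ell-x_\ell$, the algorithm becomes

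$$x_{\ell+1}=x_\ell-\alpha_f[\nabla_xF-\varepsilon\nabla_uF](x_\ell,\varepsilon u_\ell),\qquad u_{\ell+1}=\varepsilon u_\ell-(x_{\ell+1}-x_\ell).\tag{1}$$

For small $\alpha_f$, it follows the differential equation

$$\dot x=X_\varepsilon(x):=-\nabla\varphi(x)+\varepsilon b(x).\tag{2}$$

**Lemma 2.1 (Recurrence passes to the algorithm).** *Let $f$ be $C^2$ and fix $k$. Let $K$ be compact and $\mathcal O$ open. Suppose that every solution of (2) starting in $K$ visits $\mathcal O$ and, later, the interior of $K$. Let $x_0\in K$ and $y_0\in\mathbb R^n$.*

*Then, for all sufficiently small $\alpha_f$, the iterates are bounded and $x_\ell\in\mathcal O$ infinitely often. If $K$ is forward invariant, then $\sup_\ell\operatorname{dist}(x_\ell,K)=O(\alpha_f)$.*

*Proof.* Cover $K$ by finitely many compact subsets, on each of which the same two visiting times work. The corresponding orbit segments fill a compact set $K'$.

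Let $R=\|u_0\|+1$ and run (1) from any state in $K\times\bar B(0,R)$. While $x_\ell$ is within distance $1$ of $K'$, induction shows for small $\alpha_f$ that the steps in $x$ are $O(\alpha_f)$, that $\|u_\ell\|\le R$, and that $\|u_\ell\|\le\varepsilon^\ell R+O(\alpha_f)$. Hence

$$x_{\ell+1}=x_\ell+\alpha_f\big(X_\varepsilon(x_\ell)+O(\varepsilon^\ell+\alpha_f)\big).$$

By the discrete Gronwall inequality, $x_\ell$ stays within $O(\alpha_f)$ of the solution of (2) up to the second visiting time, uniformly in the starting state. So the iterates visit $\mathcal O$ and then return to $K\times\bar B(0,R)$. The argument can be repeated indefinitely. ∎

## 3 The number of inner steps for polynomial problems

### 3.1 Main results

For an integer $d\ge4$, set

$$\Gamma_d=\max\Big\{\sqrt2,\ \frac{d}{22\log d}\Big\}.$$

**Theorem 3.1 (Lower bound).** *Let $d\ge4$ and $g=g^\circ$. There are $\delta_d,r_d,C_d>0$, depending only on $d$, such that the following holds. For every $n\ge C_d$ there are a polynomial $f$ of degree at most $d$ and a ball $\mathcal B\subset\mathbb R^n$ of radius $r_d$ with these properties.*

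1. *Assumption A holds for every $\alpha_g\in(0,1)$. On $[-4,4]^n$ one has $\|\nabla^2\varphi\|\le C_d$ and $\|b\|\le1$.*
2. *Suppose that $\rho^k\ge C_d\,\Gamma_d^{-n}$. For every $x_0\in\mathcal B$, every $y_0$ and all sufficiently small $\alpha_f$, the iterates $x_\ell$ stay in $[-3,3]^n$ and*
$$\limsup_{\ell\to\infty}\|\nabla\varphi(x_\ell)\|\ge\delta_d .$$

These problems satisfy all the hypotheses of [1, Theorem 4.2]. By the Hessian bound, $\limsup_\ell\operatorname{dist}(x_\ell,\operatorname{crit}\varphi)\ge\min\{1,\delta_d/C_d\}$ as well.

**Theorem 3.2 (Upper bound).** *Let $g=g^\circ$ and let $f$ be a polynomial of degree at most $d$. Let $\Omega\subset\bar B(0,R)$ be compact and convex, with $\|\nabla^2\varphi\|\le L$ and $\|b\|\le B$ on $\Omega$, where $L,B>0$. Fix $k$ and $(x_0,y_0)$, and suppose that the iterates $x_\ell$ stay in $\Omega$ for all small $\alpha_f$. Then*

$$\limsup_{\alpha_f\to0^+}\limsup_{\ell\to\infty}\|\nabla\varphi(x_\ell)\|\le\max\Big\{8B\rho^k,\ 28\sqrt{nLRB\,(2d)^n\rho^k}\Big\}.\tag{3}$$

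Taking $\Omega=[-3,3]^n$ and $B=1$ gives the following consequence.

**Corollary 3.3.** *Fix $d\ge4$, $\rho\in(0,1)$, $L\ge C_d$ and $0<\delta<\delta_d$. Let $k^*(n)$ be the least integer such that, for all $k\ge k^*(n)$, the left side of (3) is at most $\delta$ for every problem and run as in Theorem 3.2 with these data. Then, as $n\to\infty$,*

$$n\log\Gamma_d-O(1)\ \le\ k^*(n)\log(1/\rho)\ \le\ n\log(2d)+O(\log n).$$

Both slopes equal $\log d+O(\log\log d)$. For a fixed $d$, we do not determine the exact slope.

**Remark 3.4 (Conditioning).** Add a lower-level coordinate $y'$ on which $f$ does not depend, and take $g=\frac1{2\kappa}\|y-x\|^2+\frac12(y')^2$ with $\kappa\ge2$. The analysis is unchanged, with $\rho=1-\alpha_g/\kappa>1-1/\kappa$. So, for large $n$, order $\kappa\,n\log d$ inner steps are necessary for every admissible $\alpha_g$.

### 3.2 Gear trains

Single out two disjoint pairs of coordinates of $\xi\in\mathbb R^\nu$, and read them as complex numbers. They are the slow wheel $z$ and the fast wheel $z'$. For a vector $v$, we write $v_z$ and $v_{z'}$ for the corresponding components. All scalar products are real.

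**Definition 3.5 (Gear train).** A polynomial map $E$ on $\mathbb R^\nu$ is a *gear train of ratio $S$*, with constants $C\ge1$ and $\eta_0>0$, if the following hold.

- **(G0)** $\|\xi\|_\infty^2\le C(1+\|E(\xi)\|)$ for all $\xi$.

Moreover, there is a compact set $\mathcal T\subset[-2,2]^\nu$, which is a relatively open subset of $\{\|E\|\le\eta_0\}$ and contains a zero of $E$. On $\mathcal T$ one has $zz'\ne0$, and:

- **(G1)** $\|DE^\top E\|\ge\|E\|/C$, and both $|z|$ and $|z'|$ are within $C\|E\|$ of $1$.
- **(G2)** At each point there is $v\perp DE^\top E$ with $\|v\|\le C$, $\langle v_{z'},iz'\rangle=1$ and $|v_z|\le C/S$.
- **(G3)** There is $S'\ge S$ such that, along any path, the arguments of $z$ and $z'$ have continuous determinations $\theta,\theta'$ with $|\theta-\theta'/S'|\le C\|E\|$.

Given a gear train, set

$$\eta=\min\{\eta_0,1/(100C^2)\},\qquad\sigma=\eta/(8C).$$

Let $x=(\xi,w,x'')$, where $w\in\mathbb R$ and $x''$ collects spare coordinates, if any. Define

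$$\varphi(x)=\tfrac12\|E(\xi)\|^2+\sigma\Big(\frac{w^4}4-\frac{w^2}2-w\operatorname{Re}z\Big)+\tfrac12\|x''\|^2 .\tag{4}$$

Let $b(x)$ have component $\sigma iz'$ on the fast wheel, and all other components zero. The upper level is

$$f(x,y)=\varphi(x)+\langle b(x),y-x\rangle+\tfrac12\|y-x\|^2,\tag{5}$$

in agreement with the notation of Section 2.2. Finally, let

$$K=\{\xi\in\mathcal T,\ \|E\|\le\eta,\ |w|\le2,\ \|x''\|\le1\}.$$

**Proposition 3.6 (A small bias makes the load snap).** *Suppose that $\tau:=\varepsilon\sigma$ satisfies $\tau S\ge100$. Every solution of (2) starting in $K$ lies in the interior of $K$ at all positive times, and visits $\mathcal O=\{|\partial_w\varphi|>\sigma/4\}$.*

*Proof.* Let $\mathbf 1_z$ be the unit vector along $\operatorname{Re}z$. The equation reads

$$\dot\xi=-DE^\top E+\sigma w\mathbf 1_z+\varepsilon b,\qquad\dot w=-\sigma(w^3-w-\operatorname{Re}z),\qquad\dot x''=-x''.$$

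On $K$, both $|z|$ and $|z'|$ are within $C\eta\le0.01$ of $1$, and $|\varphi|\le1$.

*Invariance.* We have

$$\tfrac{d}{dt}\tfrac12\|E\|^2\le-\|DE^\top E\|\,\big(\|DE^\top E\|-4\sigma\big).$$

By (G1), this is negative when $\|E\|=\eta$. The field also points strictly inward when $|w|=2$ or $\|x''\|=1$.

*The motion never stops.* For $v$ as in (G2),

$$\langle v,\dot\xi\rangle=\tau+\sigma w\operatorname{Re}v_z\ge\tau-2\sigma C/S\ge\tau/2 .$$

Thus $\|\dot x\|\ge\tau/(2C)$.

*The slow wheel turns.* Let $\Psi=\tau\theta'-\varphi$. Since $\nabla\theta'=iz'/|z'|^2$, we have

$$\|\nabla\Psi-\dot x\|=\tau\,\frac{\big|1-|z'|^2\big|}{|z'|}\le3C\eta\tau\le\tfrac12\|\dot x\|.$$

Therefore $\dot\Psi\ge\frac12\|\dot x\|^2\ge\tau^2/(8C^2)$, and $\Lambda=\Psi/(\tau S')$ increases to $+\infty$. By (G3), $|\Lambda-\theta|\le C\eta+1/(\tau S)\le0.02$. Hence $|\operatorname{Re}z-\cos\Lambda|\le0.03$.

*The load snaps.* Take a time interval on which $\Lambda$ runs through $[(2j-1)\pi,2j\pi]$ for some integer $j$. On it, $\cos\Lambda$ increases from $-1$ to $1$. If the solution avoided $\mathcal O$ on this interval, we would have

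$$|w^3-w-\cos\Lambda|\le0.28$$

throughout. This forces $w<-1$ at the start and $w>1$ at the end. So $w$ takes the value $-1/2$, and later the value $1/2$. At the first of these times, $\cos\Lambda\ge3/8-0.28>0$. At the second, $\cos\Lambda\le-3/8+0.28<0$. This contradicts the monotonicity of $\cos\Lambda$. ∎

### 3.3 Proof of the lower bound

We need gear trains of exponential ratio whose constants do not depend on the dimension.

**Lemma 3.7 (A quadratic gear train).** *For every $M\ge1$ there is a gear train of degree $2$ on $\mathbb R^{2M+2}$, with ratio $2^M$, $C=3$ and $\eta_0=1/12$.*

*Proof.* Let $\xi=(z_0,\dots,z_M)\in\mathbb C^{M+1}$, with $z=z_0$ and $z'=z_M$. Define

$$E_j=z_j^2-z_{j+1}\quad(j<M),\qquad E_M=|z_M|^2-1 .$$

The number $a=\max_j|z_j|$ satisfies $a^2\le1+\|E\|+a$. Hence $a^2\le3+2\|E\|$, which gives (G0).

Let $\mathcal T=\{\|E\|\le1/12\}$. On $\mathcal T$, backward induction gives $\big||z_j|-1\big|\le2\|E\|$. Indeed, the bound for $j+1$ yields $\big||z_j|^2-1\big|\le3\|E\|$, and we divide by $1+|z_j|\ge3/2$.

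With $E_{-1}=0$, the components of $DE^\top E$ are $2\bar z_jE_j-E_{j-1}$ for $j<M$, and $2z_ME_M-E_{M-1}$. So $\|DE^\top E\|\ge(\frac53-1)\|E\|$, which proves (G1).

The norm $\|E\|$ is invariant under the rotations $z_j\mapsto e^{i2^jt}z_j$. Hence $v=(i2^jz_j)_j/(2^M|z_M|^2)$ satisfies (G2).

Finally, the angle between $z_j^2$ and $z_{j+1}$ is at most $2\|E\|$. Choose arguments successively so that $|\theta_{j+1}-2\theta_j|\le2\|E\|$. Summing gives (G3) with $S'=2^M$. ∎

This train spends two real coordinates on each wheel. The next one gains a factor $q$ from almost every real coordinate.

**Lemma 3.8 (A Chebyshev gear train).** *Let $p,q\ge2$ and $M\ge1$ be integers. There is a gear train of degree at most $pq$ on $\mathbb R^{(p+1)(M+1)}$, with ratio $(q^p/2)^M$ and constants depending only on $p$ and $q$.*

*Proof.* Put $Q=q^p$. Let $T_q$ and $U_{q-1}$ be the Chebyshev polynomials, so that $T_q(\cos t)=\cos qt$ and $U_{q-1}(\cos t)\sin t=\sin qt$. Throughout this proof, $C$ and $\eta_0$ depend only on $p$ and $q$.

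*One block.* For $\zeta=(z,s)\in\mathbb C\times\mathbb R^{p-1}$, write $s_0=\operatorname{Re}z$ and set

$$h(\zeta)=(1+\|s\|^2)\big(|z|^2-1,\ s_1-T_q(s_0),\ \dots,\ s_{p-1}-T_q(s_{p-2})\big),$$

$$G(\zeta)=T_q(s_{p-1})+i\operatorname{Im}z\prod_{j=0}^{p-1}U_{q-1}(s_j).$$

The zero set of $h$ is the closed curve $(e^{i\theta},\cos q\theta,\dots,\cos q^{p-1}\theta)$. On it, $G=e^{iQ\theta}$.

Without its prefactor, $h$ has norm at most $1$ only on a bounded set. Outside that set, $\|h\|\ge1+\|s\|^2$ and $\|h\|\ge|z|^2-1$. Thus

$$\|\zeta\|^2\le2\|h(\zeta)\|+C\quad\text{for all }\zeta.\tag{6}$$

Along the curve, the differential of $(\theta,h)$, with $\theta=\arg z$, is invertible by the triangular form of $h$. So, for small $\eta_0$, $(\theta,h)$ are smooth coordinates on the compact set $\{\|h\|\le\eta_0\}$.

*Two blocks.* Let $a(\zeta,\tilde\zeta)=\operatorname{Im}\big(\overline{G(\zeta)}\,\tilde z\big)$. When $h=\tilde h=0$, it equals $\sin(\tilde\theta-Q\theta)$.

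Reduce $\eta_0$, and suppose that $\|(h,\tilde h,a)\|\le\eta_0$. Then $|\operatorname{Re}(\overline G\tilde z)|\ge1/2$. Where this real part is positive, smoothness and compactness give

$$\operatorname{dist}(\tilde\theta-Q\theta,2\pi\mathbb Z)\le C\|(h,\tilde h,a)\|,\tag{7}$$

$$d\tilde\theta=\hat Q\,d\theta+\mathcal L(dh,d\tilde h,da).\tag{8}$$

Here $\hat Q\ge Q/2\ge2$, and $\mathcal L$ is a linear form of norm at most $C$. Both depend on the point.

*The train.* Let $\xi=(\zeta_0,\dots,\zeta_M)$, with $z=z_0$ and $z'=z_M$. Let $E$ consist of all $h_j=h(\zeta_j)$ and all $a_j=a(\zeta_j,\zeta_{j+1})$. Its degree is at most $\max\{4,\,q+2,\,2+p(q-1)\}\le pq$.

Let $\mathcal T$ be the part of $\{\|E\|\le\eta_0\}$ on which all the real parts above are positive. It is compact and relatively open, and it contains the point where every $\theta_j$ and $h_j$ vanishes. Property (G0) follows from (6). Property (G3), with $S'=Q^M$, follows by summing (7).

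Prescribe the values of all $dh_j$ and $da_j$, put $d\theta_M=0$, and solve (8) backward. This gives

$$|d\theta_j|\le\tfrac12|d\theta_{j+1}|+C\|(dh_j,dh_{j+1},da_j)\|.$$

Thus $DE$ has a right inverse whose norm is bounded independently of $M$. It follows that $\|E\|\le C\|DE^\top E\|$. The bounds on $|z|$ and $|z'|$ come from the first component of $h$. This proves (G1).

Now prescribe $dh_j=0$, $da_j=0$ and $d\theta_M=|z_M|^{-2}$. The resulting vector $v$ lies in $\ker DE$ and satisfies $\langle v_{z'},iz'\rangle=1$. By (8), $|d\theta_j|\le C(Q/2)^{j-M}$. This proves (G2). ∎

*Proof of Theorem 3.1.* If $\Gamma_d=\sqrt2$, use Lemma 3.7 with $M=\lfloor(n-3)/2\rfloor$.

Otherwise, use Lemma 3.8 with

$$p=\lceil\log d\rceil,\qquad q=\lfloor d/(2p)\rfloor,\qquad M=\lfloor(n-1)/(p+1)\rfloor-1 .$$

In this case $p,q\ge2$ and $2q\le e^p$, so that

$$(q^p/2)^{1/(p+1)}\ge q/e\ge d/(8e\log d)\ge\Gamma_d .$$

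In both cases, (5) has degree at most $d$, and $S\ge c_d\Gamma_d^n$ for some $c_d>0$.

We have $f\ge\varphi-\frac12\sigma^2|z'|^2$. By (G0), the right side grows quartically in $(\xi,w)$ and quadratically in $x''$. So Assumption A holds.

Each component of $E$ is one of boundedly many polynomials, evaluated on at most two consecutive blocks. Hence $\|DE\|$ and $\|\nabla^2\varphi\|$ are bounded on $[-4,4]^n$ independently of $n$. Also $\|b\|\le1$ there. The bound on $DE$ shows that $K$ contains a ball of radius $r_d$, centered at a point with $\xi\in\mathcal T$, $E=0$, $w=0$ and $x''=0$.

For $C_d$ large enough, $\rho^k\ge C_d\Gamma_d^{-n}$ implies $\tau S\ge100$. Proposition 3.6 and Lemma 2.1 now give the result, with $\delta_d=\sigma/4$. ∎

**Remark 3.9 (The warm start is responsible).** Suppose that $y$ is reset to $0$ at each outer step. Since $\langle b(x),x\rangle=0$, the method on (5) becomes exact gradient descent on $\varphi+\frac12\varepsilon^2\|x\|^2$.

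For $x_0\in K$ and small $\alpha_f$, its accumulation points satisfy $\nabla\varphi=-\varepsilon^2x$. By descent, they also satisfy $\varepsilon^2\|x\|^2=O(n)$. So $\limsup_\ell\|\nabla\varphi(x_\ell)\|=O(\sqrt n\,\rho^k)$, with a constant depending only on $d$.

### 3.4 Proof of the upper bound

For a compact convex set $\Omega$, let

$$V(\epsilon)=\varphi\big(\{x\in\Omega:\|\nabla\varphi(x)\|\le\epsilon\}\big),$$

and write $|V|$ for Lebesgue measure. The next lemma is a constant-step version of the argument in [4].

**Lemma 3.10 (Inexact descent).** *Let $\nabla\varphi$ be $L$-Lipschitz on $\Omega$ and let $0<\alpha\le1/L$. Let $x_{\ell+1}=x_\ell-\alpha(\nabla\varphi(x_\ell)+e_\ell)$ with $\|e_\ell\|\le\epsilon$.*

1. *If $x_\ell,x_{\ell+1}\in\Omega$ and $\varphi(x_{\ell+1})>\varphi(x_\ell)$, then $[\varphi(x_\ell),\varphi(x_{\ell+1})]\subset V(3\epsilon)$.*
2. *If all $x_\ell$ lie in $\Omega$, then $\limsup_\ell\|\nabla\varphi(x_\ell)\|\le\max\{4\epsilon,\,4\sqrt{L|V(3\epsilon)|}\}$.*

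*Proof.* The descent lemma gives

$$\varphi(x_{\ell+1})-\varphi(x_\ell)\le\tfrac\alpha2\big(\epsilon^2-\|\nabla\varphi(x_\ell)\|^2\big).$$

An increase thus forces $\|\nabla\varphi(x_\ell)\|<\epsilon$. The step then has length at most $2\alpha\epsilon$, so $\|\nabla\varphi\|\le3\epsilon$ along it. This proves item 1. It follows that the open interval between $\liminf\varphi(x_\ell)$ and $\limsup\varphi(x_\ell)$ lies in $V(3\epsilon)$.

Suppose that $\|\nabla\varphi(x_\ell)\|\ge\delta>4\epsilon$ infinitely often. While the gradient norm is at least $\delta/2$, each step decreases $\varphi$ by at least

$$\tfrac38\alpha\|\nabla\varphi(x_\ell)\|^2\ge\tfrac\delta8\|x_{\ell+1}-x_\ell\|.$$

As $\varphi$ is bounded on $\Omega$, the norm must fall below $\delta/2$. Falling from $\delta$ to $\delta/2$ requires a path of length at least $\delta/(2L)$. So $\varphi$ drops by at least $\delta^2/(16L)$ infinitely often, and $\delta^2\le16L|V(3\epsilon)|$. ∎

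**Lemma 3.11 (Near-critical values of a polynomial).** *Let $P$ be a polynomial of degree at most $d$ on $\mathbb R^N$. The set $V=P(\{\|x\|\le R,\ \|\nabla P\|\le\epsilon\})$ satisfies $|V|\le8NR(2d)^N\epsilon$.*

*Proof.* The map

$$\Theta(x,\lambda)=x+R^2\epsilon^{-2}\nabla^2P(x)\nabla P(x)-\lambda\nabla P(x)$$

has degree at most $2d$. By Sard's theorem, it has a regular value $a$ with $\|a\|\le R/2$. Then $\mathcal C=\Theta^{-1}(a)$ is a smooth curve in $\mathbb R^{N+1}$. Put

$$H(x)=\|\nabla P(x)\|^2/\epsilon^2+\|x-a\|^2/R^2.$$

Almost every $t\in V$ is a regular value of $P$. For such $t$, the coercive function $H$ attains a minimum on $\{P=t\}$, and this minimum is at most $4$. By the Lagrange condition, a minimizer lifts to a point of $\mathcal C'=\mathcal C\cap\{H\le4\}$. On $\mathcal C'$ we have $\|\nabla P\|\le2\epsilon$ and $|x_j-a_j|\le2R$.

For almost every $c$, the real solutions of $\Theta=a$, $x_j=c$ are nondegenerate. By Bézout's theorem, there are at most $(2d)^N$ of them. The area formula gives

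$$|V|\le\int_{\mathcal C'}|dP|\le2\epsilon\sum_j\int_{\mathcal C'}|dx_j|\le2\epsilon\cdot N\cdot4R\,(2d)^N.\qquad∎$$

*Proof of Theorem 3.2.* Since $x_\ell\in\Omega$, (1) shows that $u_\ell$ is bounded, uniformly in small $\alpha_f$. The steps are therefore $O(\alpha_f)$, and so is $\limsup_\ell\|u_\ell\|$. The gradient error in (1) is $-\varepsilon b(x_\ell)+O(\|u_\ell\|)$. For small $\alpha_f$, its norm is eventually at most $2B\rho^k$. Apply Lemmas 3.10 and 3.11 with this error bound. ∎

**Remark 3.12 (Nonconvex lower levels).** The same two lemmas apply to iterates that follow a branch $y^{(i)}$ as in (F2), provided $f$ and $g$ agree with polynomials of degree at most $d$ near that branch.

Indeed, let $P(x,y,v)=f(x,y)+\langle v,\nabla_yg(x,y)\rangle$. At $y=y^{(i)}(x)$ and $v=-(\nabla^2_{yy}g)^{-1}\nabla_yf$, we have $P=\varphi_i$ and $\nabla P=(\nabla\varphi_i,0,0)$. So Lemma 3.11 bounds $|V(\epsilon)|$ with $N=n+2m$, where $R$ now bounds these triples $(x,y,v)$.

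## 4 Convergence without semi-algebraicity

### 4.1 Main result

For noninteger $r$, the class $C^r$ is understood in the local Hölder sense.

**Theorem 4.1 (The smoothness threshold is the outer dimension).**

1. *Suppose that Assumption A holds, with $f\in C^n$ and $g\in C^{n+1}$. Let $(x_0,y_0)$ have an absolutely continuous law, and let $\delta,\Delta>0$. For all sufficiently large $k$, with probability at least $1-\Delta$, there is a branch $i$ such that*
$$\limsup_{\alpha_f\to0^+}\limsup_{\ell\to\infty}\operatorname{dist}(x_\ell,\operatorname{crit}\varphi_i)\le\delta .$$
2. *Let $n\ge3$, $2\le r<n$, $\alpha_g\in(0,1)$ and $g=g^\circ$. There are $f\in C^r$ satisfying Assumption A, a ball $\mathcal B$ and $\delta>0$ with the following property. For every $k\ge1$, every $x_0\in\mathcal B$, every $y_0$ and all sufficiently small $\alpha_f$, the iterates are bounded and*
$$\limsup_{\ell\to\infty}\|\nabla\varphi(x_\ell)\|\ge\delta,\qquad\limsup_{\ell\to\infty}\operatorname{dist}(x_\ell,\operatorname{crit}\varphi)\ge\delta .$$

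In particular, under the $C^2$ and $C^3$ regularity assumed in [1], semi-algebraicity can be dropped from the qualitative statement exactly when $n\le2$. We do not claim that the regularity required of $g$ is optimal.

*Proof of item 1.* Each $\varphi_i$ is coercive and $C^n$. Its critical values are therefore negligible, by the Morse–Sard theorem.

Choose a compact set of initializations with probability at least $1-\Delta/2$. Choose a common regular value $l$ of the $\varphi_i$ which exceeds all the values $\varphi_i(x_0)$ on that set. Let $\Omega$ be a closed ball containing the $1$-neighborhoods of all the sets $\{\varphi_i\le l\}$. Take $r_0,C,\bar\rho$ from (F2), and set $\epsilon=C\bar\rho^k$.

The compact sets $V_i(3\epsilon)$ decrease to the critical values of $\varphi_i$ on $\Omega$ as $k\to\infty$. So $|V_i(3\epsilon)|\to0$, and $l\notin V_i(3\epsilon)$ for large $k$. We may also assume $\bar\rho^k\le1/2$.

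By (F3), for large $k$ and outside a further event of probability $\Delta/2$, we have $\|y_1-y^{(i)}(x_0)\|\le r_0/2$ for some $i$. With $k$ fixed and $\alpha_f$ small, the conditions

$$\varphi_i(x_\ell)<l,\qquad\|y_\ell-y^{(i)}(x_\ell)\|\le r_0$$

hold for $\ell=1$.

They propagate by induction. By (F2), the next step is an inexact gradient step with error at most $\epsilon$ and length $O(\alpha_f)$. It cannot reach the level $l$, by Lemma 3.10(1). Moreover,

$$\|y_{\ell+1}-y^{(i)}(x_{\ell+1})\|\le r_0/2+O(\alpha_f).$$

Lemma 3.10(2) now bounds $\limsup_\ell\|\nabla\varphi_i(x_\ell)\|$ by a quantity which tends to zero as $k\to\infty$. On the compact set $\Omega$, a small gradient implies a small distance to $\operatorname{crit}\varphi_i$. ∎

### 4.2 A Whitney function and disjoint lanes

We turn to item 2. The value function will rise along a continuum of critical points and descend along a return track. Each $k$ receives its own lane beside the continuum, in which the bias dominates the gradient. A sorting device sends the trajectory into the correct lane.

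Fix $r<\mu<s<n$ with $s$ not an integer. Write $x=(t,v)\in\mathbb R\times\mathbb R^{n-1}$. Let $\mathbf e_1$ be the unit vector along $t$, and let $\mathbf e_2$ be a unit vector of $\mathbb R^{n-1}$. Put

$$\mathcal Q=[0,1]\times[-\tfrac12,\tfrac12]^{n-1},\qquad A=(0,0),\qquad A'=(1,0).$$

The following lemma is Whitney's construction [9], in the form we need.

**Lemma 4.2.** *There are $W\in C^s(\mathbb R^n)$ and a compact connected set $Z\subset\mathcal Q$ containing $A$ and $A'$, with these properties. The derivatives of $W$ of orders $1,\dots,\lfloor s\rfloor$ vanish on $Z$. Moreover, $W=0$ for $t\le0$ and $W=1$ for $t\ge1$.*

*Proof.* Take $s'\in(s,n)$, $J=2^n$ and $\lambda=J^{-1/s'}<1/2$. Choose homotheties $S_1,\dots,S_J$ of ratio $\lambda$ which map $\mathcal Q$ onto disjoint cubes in its interior.

Since $n\ge3$, there are disjoint polygonal arcs $I_0,\dots,I_J$ in $\mathcal Q$ joining $A$ to $S_1A$, each $S_jA'$ to $S_{j+1}A$, and $S_JA'$ to $A'$. We choose them to meet $\partial\mathcal Q$ and the small cubes only at their endpoints.

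Let $W_0$ be a smooth function of $t$, equal to $0$ near $\{t\le0\}$ and to $1$ near $\{t\ge1\}$. Choose a smooth $W_1$ which equals

- $W_0$ near the complement of $\operatorname{int}\mathcal Q$;
- $(j-1+W_0\circ S_j^{-1})/J$ near $S_j\mathcal Q$;
- $j/J$ near $I_j$.

These prescriptions agree near the endpoints of the arcs, so a partition of unity provides $W_1$. For a finite word $\mathbf j$, let $S_{\mathbf j}$ be the corresponding composition. Summing over all words, including the empty one, set

$$W=W_0+\sum_{\mathbf j}J^{-|\mathbf j|}(W_1-W_0)\circ S_{\mathbf j}^{-1}.$$

Terms with words of length $l$ have disjoint supports. Their sum has $C^i$ norm $O(\lambda^{l(s'-i)})$ for each integer $i$. By interpolation, the series converges in $C^s$.

Let $Z$ be the closure of the union of the arcs $S_{\mathbf j}I_j$. It is the decreasing intersection of the compact connected sets formed by the cubes of generation $l$ and the arcs of earlier generations. Hence it is connected. By induction on the generation, $W$ is constant near each arc. Its derivatives therefore vanish on $Z$ by continuity. ∎

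Set $\varepsilon_k=\rho^k$, $P_k=(-1,\varepsilon_k\mathbf e_2)$ and $P_k'=(2,\varepsilon_k\mathbf e_2)$. In the slab $\Sigma=[-1,2]\times\mathbb R^{n-1}$, consider the decreasing compact connected sets

$$Z_k=Z\ \cup\ \operatorname{conv}\{A,(-1,0),P_k\}\ \cup\ \operatorname{conv}\{A',(2,0),P_k'\}.$$

Let $\delta_k=D^{-k}$, where $D$ is a large integer. The cubes of the grid $P_k+\delta_k\mathbb Z^n$ tile $\Sigma$, and $P_k'$ is a vertex of this grid.

**Lemma 4.3 (Lanes).** *If $D$ is large enough, then for every $k\ge1$ there is a simple path of grid edges in $\Sigma$ from $P_k$ to $P_k'$ along which*

$$\operatorname{dist}(\cdot,Z_{k+1})\ge\delta_k,\qquad\operatorname{dist}(\cdot,Z_k)\le(1+\sqrt n)\delta_k .$$

*Proof.* Let $U$ be the union of the closed grid cubes in $\Sigma$ at distance at most $\delta_k$ from $Z_{k+1}$. It is compact and connected. Let $O$ be the unbounded component of $\Sigma\setminus U$, which is unique because $n\ge3$.

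The half-lines from $P_k$ and $P_k'$ in the direction $\mathbf e_2$ stay at distance at least $(1-\rho)\rho^k$ from $Z_{k+1}$. For large $D$ this exceeds $(1+\sqrt n)\delta_k$ for all $k$. So $P_k,P_k'\in O$.

The sets $\overline O$ and $\Sigma\setminus O$ are subcomplexes of the grid, and they cover $\Sigma$. Both are connected: the second consists of $U$ and the other components of $\Sigma\setminus U$, whose closures meet $U$. Since $\Sigma$ is contractible, the Mayer–Vietoris sequence shows that their intersection $\partial O$ is connected. Its points lie both in $U$ and in cubes that do not belong to $U$, so they satisfy both inequalities.

Follow the segment from $P_k$ to $A$ until it first meets $U$, which happens on $\partial O$. Add to $\partial O$ the cubes of $\Sigma$ met before that point. Do the same with the segment from $P_k'$ to $A'$. The result is a connected subcomplex which contains $P_k$ and $P_k'$ and satisfies both inequalities. Its edges contain the required path. ∎

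Extend each path outside $\Sigma$ by two half-lines parallel to $\mathbf e_1$. Round every corner within distance $\delta_k/10$ of its vertex, using one fixed smooth model rescaled by $\delta_k$. This gives a smooth curve $\gamma_k$, oriented from $P_k$ to $P_k'$.

Up to similarity, there are only finitely many local configurations. So there is $a\in(0,1/20)$, independent of $k$ and $D$, such that the nearest-point projection $\pi_k$ is smooth on the $2a\delta_k$-neighborhood of $\gamma_k$. These neighborhoods are pairwise disjoint for large $D$. Indeed, for $j<k$, projection onto $\Sigma$ and the inclusion $Z_k\subset Z_{j+1}$ show that the polygonal curves are at distance at least $\delta_j-(1+\sqrt n)\delta_k$.

Let $\chi$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. Let $\mathbf t_k(x)$ be the unit tangent of $\gamma_k$ at $\pi_kx$. Define

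$$Y_k(x)=\chi\Big(\frac{\|x-\pi_kx\|}{a\delta_k}\Big)\Big(\mathbf t_k(x)-\frac{x-\pi_kx}{a\delta_k}\Big),\qquad b_k=\delta_k^{\mu-1}\chi_k(t)\,Y_k,$$

extended by zero. Here $\chi_k$ is a cutoff at scale $\delta_k$, with values in $[0,1]$. It equals $1$ on $[-1-2\delta_k,2+2\delta_k]$ and vanishes outside $[-1-3\delta_k,2+3\delta_k]$. By scaling, the derivatives of $b_k$ of order $j$ are $O(\delta_k^{\mu-1-j})$, uniformly in $k$.

We call $\mathcal N_k=\{\operatorname{dist}(\cdot,\gamma_k)\le a\delta_k\}$ the core of the lane. It has the following property.

**(L)** *At a point of $\mathcal N_k$, any vector within $1/2$ of $Y_k$ strictly increases the arclength coordinate of $\pi_kx$. On $\partial\mathcal N_k$, it strictly decreases the distance to $\gamma_k$.*

To see this, note that the gradient of the arclength coordinate is a positive multiple of $\mathbf t_k$. The tangential component of $Y_k$ is $1$, and so is its inward normal component on $\partial\mathcal N_k$.

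### 4.3 Proof of the counterexample

**The value function.** Take a large smooth closed planar curve which contains the segment $[-6,4]\times\{0\}$ and has a tubular neighborhood of radius $2n$ in $\mathbb R^n$. Extend $(t,v)$ to tubular coordinates, with $t$ periodic. The $t$ direction is orthogonal to the $v$ directions, and the coordinates are Cartesian for $-6\le t\le4$.

On $\{\|v\|\le n\}$, set $\varphi=W$ for $-1\le t\le2$. On the complementary arc, which runs from $t=2$ around to $t=-1$, set

$$\varphi=H(t)+\tfrac12\omega(t)\|v\|^2 .$$

The smooth functions $H$ and $\omega$ are chosen as follows.

- $H-1$ vanishes to infinite order at $t=2$. Then $H'<0$ until $t=-3$, and $H=0$ on $[-3,-1]$.
- $\omega$ is positive on $(-5,-1)$ and zero elsewhere. It is constant on $[-4,-2]$ and nonincreasing on $[-2,-1]$. It is small enough that $H'+\frac12|\omega'|<0$ on $[-5,-4]$.

On the same tube, let $b_0=\omega(t)(\vartheta\mathbf e_1+\mathbf e_2)$, where $\vartheta\in(0,1]$ will be fixed last. Using cutoffs, extend $b_0$ with compact support, and extend $\varphi$ so that it equals $\|x\|^2$ outside a compact set.

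Then $\varphi\in C^s$, and its derivatives of orders $1,\dots,\lfloor s\rfloor$ vanish on $Z_1$. The field $b_0$ vanishes to infinite order on $Z_1$. By Taylor's formula, near $Z_1$,

$$\|\nabla\varphi\|+\|b_0\|\le C\operatorname{dist}(\cdot,Z_1)^{s-1},\tag{9}$$

with $C$ independent of $D$ and $\vartheta$.

**The upper level.** Let $f(x,y)=F(x,y-x)$, where

$$F(x,u)=\varphi(x)+\langle b_0(x),u\rangle+\sum_{k\ge1}\chi(\|u\|/\delta_k)\langle b_k(x),u\rangle+\tfrac12\|u\|^2 .$$

The $k$th term of the series has $C^j$ norm $O(\delta_k^{\mu-j})$ for each integer $j$. Since $r<\mu$, the series converges in $C^r$. The function $f-\|x\|^2$ is bounded below, so Assumption A holds. The bias field is $b=\sum_{k\ge0}b_k$.

**The constants.** On $\mathcal N_k\cap\{-1-2\delta_k\le t\le2+2\delta_k\}$, the distance to $Z_1$ is $O(\delta_k)$. So (9) gives

$$\frac{\|\nabla\varphi\|+\|b_0\|}{\varepsilon_k\delta_k^{\mu-1}}\le C'\Big(\frac{D^{\mu-s}}\rho\Big)^k\le\frac12\qquad\text{for all }k\ge1,\tag{10}$$

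once $D$ is large. We also take $D$ large enough that $3/D<1$ and $\rho+a/D<1$. Since $\rho^{-k}/k$ is bounded away from zero, we can then choose $\vartheta$ so small that

$$2\exp\big(-1/(\vartheta\varepsilon_k)\big)<a\delta_k\qquad\text{for all }k\ge1.\tag{11}$$

**One lap.** Fix $k$, put $\varepsilon=\varepsilon_k$, and let $K=[-5,-4]\times\{\|v\|\le1\}$. We follow a solution of (2) starting in $K$.

*Sorting.* For $-5\le t\le-2$, no lane is present, and

$$\dot t=-H'-\tfrac12\omega'\|v\|^2+\varepsilon\vartheta\omega,\qquad\dot v=\omega\,(\varepsilon\mathbf e_2-v).\tag{12}$$

Thus $\|v\|\le1$ is preserved, $\|v-\varepsilon\mathbf e_2\|$ does not increase, and $\dot t>0$. On $[-3,-2]$,

$$\frac{d}{dt}(v-\varepsilon\mathbf e_2)=-\frac{v-\varepsilon\mathbf e_2}{\varepsilon\vartheta}.$$

By (11), the solution reaches $t=-2$ inside the core $\mathcal N_k$.

*Climbing.* On $\mathcal N_k$, all the fields $b_j$ with $j\ge1$ and $j\ne k$ vanish. We cover $\mathcal N_k\cap\{-2\le t\le3\}$ by three overlapping zones.

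- For $t\le-1-\delta_k$, the lane is straight. The right side of (12) has $\dot t>0$, and $b_k$ only adds a forward push and a pull toward $\gamma_k$.
- For $-1-2\delta_k\le t\le2+2\delta_k$, (10) shows that $X_\varepsilon/(\varepsilon\delta_k^{\mu-1})$ is within $1/2$ of $Y_k$. So (L) applies.
- For $t\ge2+\delta_k$, the lane is straight again, $\dot t\ge-H'>0$, and the distance to $\gamma_k$ does not increase.

The solution therefore remains in $\mathcal N_k$ and advances along $\gamma_k$. By compactness, its speed along $\gamma_k$ is bounded below. It reaches $t=3$ in finite time, with $\|v\|\le\varepsilon_k+a\delta_k<1$. It is then in the open set

$$\mathcal O=\{|t-3|<1/2,\ \|v\|<1\}.$$

*Returning.* From $t=3$ around to $t=-5$, we have $b=0$ and $\varphi=H(t)$ with $H'<0$. So $v$ is constant and $t$ advances. By (12), the solution then enters the interior of $K$.

Lemma 2.1 now shows that, for all small $\alpha_f$, the iterates from any $x_0\in K$ are bounded and visit $\mathcal O$ infinitely often. Neither $K$ nor $\mathcal O$ depends on $k$, and $\nabla\varphi$ does not vanish on the compact set $\overline{\mathcal O}$. Item 2 of Theorem 4.1 follows, with $\mathcal B$ any ball contained in $K$. ∎
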